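# Sharp rates for multistage approximation of Gittins indices in exponential families of subordinators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the continuous-time Gittins index $R$ of a Bayesian bandit can be approached by rules that inspect the rewards at only $k$ adaptively chosen times. The cumulative reward belongs to an exponential family of driftless subordinators. The prior satisfies a moment condition and has a smooth positive density near the parameter whose mean is $R$. We prove that the smallest achievable error is $\rho^{k+o(k)}$, where $\rho<1$ makes the Kullback–Leibler divergence rate from mean $R$ to mean $\rho R$ equal to the discount rate. If the tail of the Lévy measure grows at most logarithmically at zero, the error has exact order $k^{-3/2}\rho^k$. This covers the gamma-exponential and gamma-Poisson models of Ding and Ryzhov (2016), whose one-stage approximation is the case $k=1$. In the gamma-exponential model, inspection times fixed in advance leave an error of order at least $k^{-2}$.

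*Keywords:* Gittins index; multistage sampling; optimal stopping; subordinator; branching process

*2020 Mathematics Subject Classification:* Primary 60G40; Secondary 60G51, 60J80

## 1. Introduction

In a discounted Bayesian bandit problem, each alternative is ranked by its Gittins index: the smallest guaranteed reward rate for which one would give up sampling it (Gittins *et al.* (2011)). The index is defined by an optimal stopping problem, which is often studied in continuous time. For Gaussian rewards this leads to a Brownian motion with unknown drift (Brezzi and Lai (2002), Yao (2006)). Ding and Ryzhov (2016) developed the corresponding theory for exponential and Poisson rewards, using increasing conditional Lévy processes.

The optimal rule watches the rewards continuously. To initialize their numerical method, Ding and Ryzhov (2016, Section 6) follow Chick and Gans (2009) and use a one-stage rule: sample for a fixed time, look once, and then either retire or continue forever. We ask how far this approximation can be improved by allowing $k$ looks, each timed according to the data already seen.

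Several neighboring questions have been studied. Dupuis and Wang (2005) found convergence rates for stopping a diffusion on a uniform grid. Pérez and Yamazaki (2023) and Noba *et al.* (2026) considered Lévy bandits with exogenous random decision times. Adaptively timed observations appear in Bayraktar and Kravitz (2015), who prove convergence, without a rate, in the Wiener disorder problem, and in Dyrssen and Ekström (2018) for sequential testing. Bartroff (2006) optimized multistage sampling toward a distant boundary, and Perchet *et al.* (2016) studied the regret of batched bandits as the horizon grows. We know of no earlier rate, with a matching lower bound, for approximating a Bayesian Gittins index by $k$ adaptive stages.

Our starting point is that cumulative rewards cannot decrease. From any state, there is therefore a known length of time during which the optimal rule cannot stop. Waiting exactly this long is a natural device, and the successive waiting times behave like generations of a branching process, as in the analysis of busy periods by Kendall (1951). The main difficulty is the converse, since a rule may wait longer and accept a small risk of stopping late. We show that this cannot improve the rate, using a size-biasing argument in the manner of Lyons *et al.* (1995).

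Under the assumptions in Section 2.1, our results are as follows.

1. We identify the best geometric rate $\rho$ attainable by $k$-stage rules, for both the value function and the index.
2. Under a logarithmic bound on small jumps, we prove matching upper and lower bounds of order $k^{-3/2}\rho^k$.
3. We give explicit equations for $\rho$ in the gamma-exponential and gamma-Poisson models. In both, the relative error of the one-stage value near the boundary does not vanish as information accumulates.
4. In the gamma-exponential model, we prove a lower bound of order $k^{-2}$ for fixed schedules, so geometric convergence requires adaptivity.

## 2. Multistage rules for non-Gaussian rewards

Section 2.1 describes the learning model. Section 2.2 defines multistage rules and states the main theorem.

### 2.1. Learning model

Let $\nu$ be a nonzero measure on $(0,\infty)$ with $\int(v\wedge1)\,\nu(dv)<\infty$, and put
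$$\kappa(\eta)=\int(e^{\eta v}-1)\,\nu(dv),\qquad \mu(\eta)=\int ve^{\eta v}\,\nu(dv).$$
When $\kappa(\eta)<\infty$, let $\mathbb P_\eta$ make the cumulative reward $(X_s)$ a driftless subordinator with $X_0=0$ and Lévy measure $e^{\eta v}\nu(dv)$. For a stopping time $T$ of its filtration $(\mathcal F_s)$,
$$d\mathbb P_\eta=e^{\eta X_T-\kappa(\eta)T}\,d\mathbb P_0\quad\text{on }\mathcal F_T\cap\{T<\infty\}.\tag{2.1}$$
The unknown parameter $\eta$ has prior $\pi$. We write $\mathbb E^\pi$ for the Bayesian expectation and $m_s=\mathbb E^\pi[\mu(\eta)\mid\mathcal F_s]$.

**Assumption 2.1.** There is $\varepsilon_*>0$ such that $\int(1+\mu(\eta))e^{\eta x-t\kappa(\eta)}\pi(d\eta)<\infty$ for all $t,x\ge-2\varepsilon_*$.

A reward rate $r$ is *regular* if $r=\mu(\eta_r)$ for an interior point $\eta_r$ of $\{\kappa<\infty\}$, and $\pi$ has a positive $C^3$ density near $\eta_r$. The prior need not be conjugate. For the sharpest lower bound we also require
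$$\nu((v,\infty))=O(\log(1/v))\quad\text{as }v\downarrow0,\tag{L}$$
which holds for gamma processes and all compound Poisson processes.

Fix a discount rate $c>0$ and a retirement rate $r$. As in Ding and Ryzhov (2016), the value of the option to retire and the Gittins index are
$$G=\sup_\tau\mathbb E^\pi[e^{-c\tau}(r-m_\tau)],\qquad 
R=\sup_{\tau\not\equiv0}\frac{\mathbb E^\pi\int_0^\tau e^{-cs}m_s\,ds}{\mathbb E^\pi\int_0^\tau e^{-cs}\,ds}.\tag{2.2}$$
Stopping times may be infinite, in which case discounted terminal payoffs are zero.

### 2.2. Multistage rules and the main result

A *$k$-stage rule* is a stopping time $\tau=T_{k+1}$, where
$$0=T_0\le T_1\le\dots\le T_{k+1}\le\infty$$
and each $T_{j+1}$ is $\mathcal F_{T_j}$-measurable. The looks occur at $T_1,\dots,T_k$, and each reveals the whole past. A rule retires early by taking all remaining stages to have length zero. Independent randomization would not help, since one can condition on it.

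Let $G_k$ and $R_k$ be the suprema in (2.2) over $k$-stage rules. After the last look it is best either to retire or to continue forever. Thus
$$G_1=\sup_{B\ge0}\mathbb E^\pi[e^{-cB}(r-m_B)^+]$$
is exactly the one-stage approximation of Ding and Ryzhov.

For regular $r$, replace $\nu$ by $e^{\eta_rv}\nu(dv)$ and translate the parameter, so that $\eta_r=0$. This preserves Assumption 2.1 and (L). Define $\Phi>0$ and $\rho\in(0,1)$ by
$$\kappa(-\Phi)+r\Phi=c,\qquad \rho=\mu(-\Phi)/r.\tag{2.3}$$
The left side of the first equation increases from $0$ to $\infty$, so $\Phi$ is unique. It is also the Kullback–Leibler divergence of $\mathbb P_0$ from $\mathbb P_{-\Phi}$ per unit time. Indexing laws by their means, (2.3) reads
$$\mathrm{KL}(r\,\|\,\rho r)=c.$$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $r\le R$ be regular. Put $\Delta_k=G-G_k$ if $r<R$, and $\Delta_k=R-R_k$ if $r=R$. There is a constant $C$, depending on $\nu,\pi,c,r$, such that:*

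1. *$\Delta_k\le Ck^{-3/2}\rho^k$ for all $k\ge1$, and $\Delta_k^{1/k}\to\rho$;*
2. *if (L) holds, then also $\Delta_k\ge C^{-1}k^{-3/2}\rho^k$ for all $k\ge1$.*

When $r\ge R$, immediate retirement is optimal and $G_k=G$. The proof of the theorem occupies Sections 3 and 4.

## 3. The stopping boundary

Section 3.1 restates the problem under a fixed subordinator law. Section 3.2 describes the boundary, and Section 3.3 estimates the cost of departing from it.

Throughout Sections 3 and 4, the hypotheses of Theorem 2.1 hold, $\mu(0)=r$, and $\mathbb P=\mathbb P_0$. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve positive constants that never depend on $k$ or on a stopping time.

### 3.1. A change of measure

A state is a point $z=(t,x)\in[-\varepsilon_*,\infty)\times[0,\infty)$. It represents the posterior proportional to $e^{\eta x-t\kappa(\eta)}\pi(d\eta)$ and evolves as $Z_s=(t+s,x+X_s)$. The initial state is $0=(0,0)$. Set
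$$h(z)=\int(\mu(\eta)-r)e^{\eta x-t\kappa(\eta)}\pi(d\eta),\qquad q_\tau(\eta)=\mathbb E_\eta[1-e^{-c\tau}].$$
By (2.1) and Fubini's theorem,
$$J(z,\tau):=\mathbb E\int_0^\tau ce^{-cs}h(Z_s)\,ds=\int(\mu(\eta)-r)e^{\eta x-t\kappa(\eta)}q_\tau(\eta)\,\pi(d\eta).\tag{3.1}$$
Let $W(z)=\sup_\tau J(z,\tau)$, and call $L(z,\tau)=W(z)-J(z,\tau)$ the *loss* of $\tau$.

Write $\|\tau\|=\mathbb E[\tau\wedge1]$. When $\|\tau\|>0$, put
$$p_\tau(\eta)=\frac{q_\tau(\eta)}{q_\tau(0)},\qquad F(z,\tau)=\frac{J(z,\tau)}{q_\tau(0)}.$$
Since $J(0,\tau)=m_0-r+\mathbb E^\pi[e^{-c\tau}(r-m_\tau)]$, we have
$$G-G_k=\inf_\tau L(0,\tau),\qquad R_k-r=\sup_\tau\frac{F(0,\tau)}{\int p_\tau\,d\pi},\tag{3.2}$$
where $\tau$ ranges over $k$-stage rules. The second formula gives $R-r$ when all stopping times are allowed.

**Lemma 3.1.** *We have $q_\tau(0)\asymp\|\tau\|$ and $p_\tau(\eta)\lesssim1+|\eta|+|\kappa(\eta)|$. On a neighborhood of $0$ independent of $\tau$, we have $p_\tau\ge\frac12$, and the first three derivatives of $p_\tau$ are bounded uniformly in $\tau$. In particular, $\int p_\tau\,d\pi\asymp1$.*

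*Proof.* The first claim follows from $1-e^{-cs}\asymp s\wedge1$. By (2.1),
$$1-q_\tau(\eta)=\mathbb E[e^{\eta X_\tau-(c+\kappa(\eta))\tau};\tau<\infty].$$
Use $e^u\ge1+u$ on $\{\tau\le1\}$ and discard the rest. Since $\mathbb EX_{\tau\wedge1}=r\|\tau\|$, we obtain
$$q_\tau(\eta)\le(1+c+|\kappa(\eta)|+r|\eta|)\|\tau\|.$$

Choose $\eta_0>0$ so that $\kappa$ is analytic, with $|\kappa|\le c/4$, on the complex disc $|\eta|\le\eta_0$. On this disc,
$$|e^{\eta X_s-s\kappa(\eta)}|\le e^{cs/2}e^{\eta_0X_s-s\kappa(\eta_0)}.$$
Hence $q_\tau(\eta)=\mathbb E\int_0^\tau ce^{-cs}e^{\eta X_s-s\kappa(\eta)}ds$ extends analytically, with modulus at most $2q_\tau(\eta_0)\lesssim q_\tau(0)$. Cauchy's estimates and $p_\tau(0)=1$ give the local claims. The last claim then follows from Assumption 2.1 and regularity of $r$. □

### 3.2. Shape of the boundary

Lemma 3.1 allows Laplace's method to be applied to all stopping times at once. The calculation is in the Appendix.

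**Lemma 3.2.** *Let $\bar F(t,y,\tau)=t^{3/2}F((t,rt+y),\tau)$. There are $A_0>0$ and uniformly bounded numbers $B_\tau$ such that, as $t\to\infty$,*
$$\bar F=A_0y+B_\tau+O(t^{-1}),\qquad \partial_y\bar F=A_0+O(t^{-1}),\qquad \partial_t\bar F=O(t^{-2}),$$
*uniformly in $\tau$ and for $y$ in bounded sets.*

From now on, $w(x)=(1+x)^{-3/2}$.

**Proposition 3.1.** *There is an increasing Lipschitz function $\alpha:[0,\infty)\to[0,\infty)$ such that $W(z)>0$ exactly when $d(z):=\alpha(x)-t>0$. We have $\alpha(0)=0$ exactly when $r=R$, and*
$$|\log(r\alpha'(x))|\lesssim(1+x)^{-2}\quad\text{for almost every }x.\tag{3.3}$$
*Furthermore, whenever $|d(z)|\le1$,*
$$-\partial_tF(z,\tau)\asymp w(x),\qquad |h(z)|\lesssim w(x).\tag{3.4}$$

*Proof.* The quantities $\eta$, $\kappa(\eta)$ and $\mu(\eta)-r$ have the same sign. Differentiating (3.1) therefore expresses $\partial_xF$ and $-\partial_tF$ as integrals of nonnegative functions. By Lemma 3.1, both lie between positive constants on each compact set of states, uniformly in $\tau$. Here Assumption 2.1 absorbs the polynomial factors in $|\eta|$ and $|\kappa(\eta)|$.

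The function $I(z)=\sup_\tau F(z,\tau)$ inherits these bounds for its difference quotients, and $W>0$ exactly when $I>0$. By (3.2), $I(0)$ has the sign of $R-r$. Thus $I(0,x)\ge0$ for all $x\ge0$.

Choose $y_1$ with $A_0y_1>1+\sup_\tau|B_\tau|$. Lemma 3.2 gives
$$I(t,rt-y_1)<0<I(t,rt+y_1)$$
for large $t$. It follows that $I(\cdot,x)$ has a unique zero $\alpha(x)\ge0$, and that $\alpha$ is increasing and locally bi-Lipschitz.

For large $t$ the boundary has the form $x=rt+y^*(t)$ with $|y^*|\le y_1$. The derivative estimates of Lemma 3.2 pass to the difference quotients of $\sup_\tau\bar F$. They give $|dy^*/dt|\lesssim t^{-2}$ almost everywhere, which proves (3.3).

For large $x$ and $|d(z)|\le1$, Lemma 3.2 yields $-\partial_tF=t^{-3/2}(rA_0+O(t^{-1}))$ and $h(z)=F(z,\infty)=O(t^{-3/2})$. The bounds on compact sets complete (3.4). □

By (3.3), we may fix constants $0<a\le1\le A$ with $a\le\alpha'\le A$. Moreover, $\alpha(x)-x/r$ is bounded.

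Write $\widetilde{\mathbb P}=\mathbb P_{-\Phi}$. Its density in (2.1) is $e^{-cT-\Phi(X_T-rT)}$, and $X_T-rT$ differs from $r\,d(Z_T)-r\,d(z)$ by a bounded amount. Hence, for $\mathcal F_T$-measurable $f\ge0$ vanishing on $\{T=\infty\}$,
$$\mathbb E[e^{-cT}f]\asymp e^{-r\Phi d(z)}\,\widetilde{\mathbb E}[e^{r\Phi d(Z_T)}f].\tag{3.5}$$

### 3.3. The cost of a wrong decision

The gain process in (3.1) is continuous on $[0,\infty]$ and has an integrable supremum. Also, $W$ is locally Lipschitz, by the derivative bounds above. Standard optimal stopping theory (Peskir and Shiryaev (2006, Section 2)) therefore shows that
$$\tau^*=\inf\{s:d(Z_s)\le0\}$$
is optimal, and that $\int_0^sce^{-cu}h(Z_u)\,du+e^{-cs}W(Z_s)$ is a supermartingale which is a martingale up to $\tau^*$. Consequently, for stopping times $\sigma\le\tau$,
$$L(z,\tau)\ge\mathbb E[e^{-c\sigma}L(Z_\sigma,\tau-\sigma)],\quad\text{with equality if }\sigma\le\tau^*.\tag{3.6}$$
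Here $\tau-\sigma$ is regarded, conditionally on $\mathcal F_\sigma$, as a stopping time for the subsequent increments.

If $d(z)\ge0$, then $\tau^*\ge d(z)$. In that case $d(Z_{\tau^*})=0$ when $\tau^*$ is finite, because $d(Z_s)$ has no downward jumps.

**Lemma 3.3.** *Let $d=d(z)\ge0$.*

1. *The loss from retiring satisfies $W(z)\gtrsim(d\wedge1)^2w(x)$. If $d\le1$, then $W(z)\lesssim d\,w(x)$.*
2. *The loss from continuing forever satisfies $W(z)-h(z)\lesssim e^{-r\Phi d}w(x)$.*
3. *If $0<\varepsilon\le1$ and $\tau\ge d+\varepsilon$ almost surely, then*
$$L(z,\tau)\gtrsim\varepsilon^2e^{-cd}\,\mathbb P\Big(X_{d+\varepsilon}\le\frac{\varepsilon}{4A}\Big)w(x).$$

*Proof.* On the boundary, $F\le0$ for every stopping time. Integrating (3.4) in $t$ gives the upper bound in part 1.

For the lower bound, suppose $0<d\le1$ and let $\tau'$ be optimal at $(t+d/2,x)$. Then $\tau'\ge d/2$, and (3.4) gives $F(z,\tau')\gtrsim d\,w(x)$. Hence $J(z,\tau')\gtrsim d^2w(x)$. The case $d>1$ follows because $W$ is nonincreasing in $t$.

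For part 2, the strong Markov property gives $W(z)-h(z)=-\mathbb E[e^{-c\tau^*}h(Z_{\tau^*})]$. Apply (3.4), (3.5) and the monotonicity of $w$.

For part 3, use (3.6) with $\sigma=d+\varepsilon/2$. On $\{X_\sigma\le\varepsilon/(4A)\}$ we have $-\varepsilon/2\le d(Z_\sigma)\le-\varepsilon/4$. There $W(Z_\sigma)=0$, while $-F(Z_\sigma,\tau-\sigma)\gtrsim\varepsilon w(x)$ and $\|\tau-\sigma\|\ge\varepsilon/2$. □

## 4. Analysis of multistage rules

Section 4.1 constructs the branching process used in both bounds. Sections 4.2 and 4.3 prove the upper and lower bounds for the loss. Section 4.4 transfers them to the index.

### 4.1. A size-biased branching process

Fix $z=(t,x)$ with $d(z)>0$, and numbers $0\le\varepsilon_0\le\varepsilon_1\le\dots\le1$. Define
$$S_0=0,\qquad S_{j+1}=\alpha(x+X_{S_j})-t+\varepsilon_j.\tag{4.1}$$
Thus stage $j$ ends $\varepsilon_j$ time units after the boundary would be reached in the absence of further rewards. Its length and reward are $\xi_j=S_{j+1}-S_j$ and $Y_j=X_{S_{j+1}}-X_{S_j}$, and
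$$\xi_{j+1}=\alpha(x+X_{S_j}+Y_j)-\alpha(x+X_{S_j})+\varepsilon_{j+1}-\varepsilon_j.\tag{4.2}$$
Under $\widetilde{\mathbb P}$, the conditional mean of $Y_j/r$ is $\rho\xi_j$.

Construct a law $\widehat{\mathbb P}$ by running the $\widetilde{\mathbb P}$-subordinator and inserting one extra jump in each stage. This jump has size $\zeta_j$ and occurs at $S_j+U_j\xi_j$. The variables $\zeta_j,U_j$ are independent of each other and of the subordinator, $U_j$ is uniform on $(0,1)$, and $\zeta_j$ has law $ve^{-\Phi v}\nu(dv)/(\rho r)$.

The Mecke formula (Last and Penrose (2018, Theorem 4.1)) gives, for a nonnegative functional $H$ of the path on $[0,\xi]$,
$$\widetilde{\mathbb E}[X_\xi H(X)]=\int_0^\xi\!\!\int\widetilde{\mathbb E}[H(X+v1_{[s,\xi]})]\,ve^{-\Phi v}\nu(dv)\,ds.$$
So, on $\mathcal F_{S_j}$, the density of $\widehat{\mathbb P}$ with respect to $\widetilde{\mathbb P}$ is $\prod_{i<j}Y_i/(\rho r\xi_i)$, interpreted as zero if some $Y_i$ vanishes. Therefore, for $\mathcal F_{S_j}$-measurable $f\ge0$,
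$$\widetilde{\mathbb E}[\xi_jf]\ge\xi_0\rho^j\,\widehat{\mathbb E}[\Pi_jf],\qquad \Pi_j=\prod_{i<j}\frac{r\xi_{i+1}}{Y_i}.\tag{4.3}$$
Equality holds if all $\varepsilon_i$ vanish, since then $\xi_j>0$ forces $Y_0,\dots,Y_{j-1}>0$.

Put $H_j=\sum_{i<j}\zeta_i$ and $\Sigma=\sum_{j\ge0}(1+H_j)^{-2}$. Under $\widehat{\mathbb P}$ we have $X_{S_j}\ge H_j$. By (3.3) and (4.2),
$$\Pi_j\ge e^{-C\Sigma},\qquad\text{and}\qquad\Pi_j\le e^{C\Sigma}\ \text{ if all }\varepsilon_i=0.\tag{4.4}$$

**Lemma 4.1.** *All exponential moments of $\Sigma$ are finite, and $\widehat{\mathbb E}[w(x+H_k)^2]\lesssim w(x+k)^2$.*

*Proof.* Let $N_i$ count the $H_j$ in $[i,i+1)$. For every $u>0$,
$$\widehat{\mathbb P}(N_i>n)\le\widehat{\mathbb P}(H_n<1)\le e^u(\widehat{\mathbb E}e^{-u\zeta_0})^n.$$
Since $\zeta_0>0$, the base of this power tends to zero as $u\to\infty$. Thus every exponential moment of $N_i$ is bounded uniformly in $i$. Now use $\Sigma\le\sum_i(1+i)^{-2}N_i$ and Jensen's inequality.

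For small $\delta>0$, Chernoff's bound makes $\widehat{\mathbb P}(H_k<\delta k)$ exponentially small in $k$. Together with $w(x)^2\le(1+k)^3w(x+k)^2$, this proves the second claim. □

### 4.2. The upper bound

Take all $\varepsilon_j=0$, so that $\xi_j=d(Z_{S_j})$. Let $\tau_k$ look at times $S_1,\dots,S_k$, retire at $S_k$ if $\xi_k\le1$, and otherwise continue forever. This rule uses only the reward totals at its looks.

**Theorem 4.1.** *If $d(z)>0$, then $L(z,\tau_k)\lesssim d(z)\,w(x+k)\rho^k$, uniformly in $z$.*

*Proof.* For $S_j\le s<S_{j+1}$ we have $t+s<\alpha(x+X_{S_j})\le\alpha(x+X_s)$. Hence $S_k\le\tau^*$, and (3.6) is an equality at $S_k$. Lemma 3.3, (3.5), (4.3) and (4.4) give
$$\begin{aligned}
L(z,\tau_k)&\lesssim\mathbb E[e^{-cS_k}\xi_ke^{-r\Phi\xi_k}w(x+X_{S_k})]\\
&\lesssim\widetilde{\mathbb E}[\xi_kw(x+X_{S_k})]\\
&\le d(z)\rho^k\,\widehat{\mathbb E}[e^{C\Sigma}w(x+H_k)].
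\end{aligned}$$
The Cauchy–Schwarz inequality and Lemma 4.1 finish the proof. □

### 4.3. The lower bound

**Theorem 4.2.** *Let $K\subset(0,\infty)$ be compact and $0<\rho_0<\rho$. Uniformly over states with $d(z)\in K$ and over all $k$-stage rules,*
$$L(z,\tau)\gtrsim w(x+k)\rho_0^k.$$
*The constant may depend on $K$ and $\rho_0$. Under (L), the bound also holds with $\rho_0=\rho$.*

*Proof.* We use a nondecreasing sequence $\delta_{-1},\dots,\delta_{k+1}$ in $(0,1)$ with $\delta_{-1}\le\min K$, and a nonincreasing positive sequence $D_0,\dots,D_{k+1}$ with $D_0\ge1+\max K$. Both are specified in Steps 3 and 4. In (4.1), take $\varepsilon_j=a\delta_{j-1}\delta_j/2$.

*Step 1: comparison with an arbitrary rule.* Let $T_0,\dots,T_{k+1}$ define $\tau$. Let $N$ be the first $j\le k$ with
$$T_{j+1}-T_j>d(Z_{T_j})+\varepsilon_j,$$
and set $N=k+1$ if there is none. Then $\sigma=T_N\le\tau$ is a stopping time. Since $\alpha$ and $X$ are nondecreasing, induction gives $T_j\le S_j$ for $j\le N$. Thus
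$$j^*=\min\{j\ge0:\sigma\le S_{j+1}\}$$
satisfies $j^*\le N\wedge k$.

At time $\sigma$, the rule either retires or is committed to continue for more than $d(Z_\sigma)+\varepsilon_{j^*}$. Define
$$E_j=\{\xi_{j+1}\le D_j\}\cap\{\varepsilon_j\le d(Z_s)\le2D_j\text{ for all }s\in[S_j,S_{j+1}]\},$$
$$b_j=\varepsilon_j^2e^{-2cD_j}\,\mathbb P\Big(X_{2D_j+1}\le\frac{\varepsilon_j}{4A}\Big).$$
The event $\{j^*=j\}\cap E_j$ belongs to $\mathcal F_{S_{j+1}}$. On it, parts 1 and 3 of Lemma 3.3 give
$$L(Z_\sigma,\tau-\sigma)\gtrsim b_j\,w(x+X_{S_{j+1}}).$$
Apply (3.6) and (3.5), insert the factor $\xi_{j+1}/D_j\le1$, and use (4.3) and (4.4). This yields
$$L(z,\tau)\gtrsim\sum_{j=0}^k\frac{b_j\rho^j}{D_j}\,\widehat{\mathbb E}[e^{-C\Sigma}w(x+X_{S_{k+1}});\,j^*=j,\ E_j].\tag{4.5}$$

*Step 2: an event that does not depend on the rule.* Put
$$\Gamma_j=\{\zeta_j\ge\delta_j,\ U_j\le1-\delta_j,\ \xi_{j+1}\le D_{j+1}\},\qquad\Gamma=\bigcap_{j=0}^k\Gamma_j.$$
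On $\Gamma$ we have $a\delta_{j-1}\le\xi_j\le D_j$ for $0\le j\le k+1$. For $s\in[S_j,S_{j+1}]$,
$$d(Z_s)=[\alpha(x+X_s)-\alpha(x+X_{S_j})]+(S_{j+1}-s)-\varepsilon_j.$$
Before the inserted jump, the second term is at least $\delta_j\xi_j\ge2\varepsilon_j$. From that jump onward, the first term is at least $a\delta_j\ge2\varepsilon_j$. Also, $d(Z_s)\le\xi_j+\xi_{j+1}$. Hence $\Gamma\subset E_j$ for every $j\le k$, and (4.5) implies
$$L(z,\tau)\gtrsim\Big(\min_{0\le j\le k}\frac{b_j\rho^j}{D_j}\Big)\widehat{\mathbb E}[e^{-C\Sigma}w(x+X_{S_{k+1}});\Gamma].\tag{4.6}$$

To estimate $\widehat{\mathbb P}(\Gamma)$, let $\theta=r\Phi/2$ and $\rho_1=\mu(-\Phi/2)/r<1$. By (4.2), $\xi_{j+1}\le Y_j/r+C$. Convexity gives $\kappa(-\Phi/2)-\kappa(-\Phi)\le\theta\rho_1$, and $\widehat{\mathbb E}e^{\Phi\zeta_j/2}$ is finite. Conditioning on the construction up to $S_j$, we find
$$\widehat{\mathbb E}[e^{\theta\xi_{j+1}}\mid\text{past}]\le Ce^{\theta\rho_1\xi_j}.\tag{4.7}$$
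Successive conditioning now gives
$$\widehat{\mathbb P}(\Gamma)\ge\prod_{j=0}^k(1-\beta_j)^+,\qquad \beta_j=\widehat{\mathbb P}(\zeta_0<\delta_j)+\delta_j+Ce^{\theta(\rho_1D_j-D_{j+1})}.\tag{4.8}$$

To estimate $b_j$, exclude jumps larger than $u$ and apply Markov's inequality to the sum of the others. This shows that
$$\mathbb P(X_s\le y)\ge\tfrac12e^{-s\nu((u,\infty))}\quad\text{whenever}\quad s\int_{(0,u]}v\,\nu(dv)\le y/2.\tag{4.9}$$
In particular, $b_j>0$.

*Step 3: general Lévy measures.* Take $\delta_j=\delta$ small and $D_j=D$ large, independently of $j$ and $k$, so that $\rho(1-\beta_j)\ge\rho_0$. Then $b_j$ is a positive constant. On $\Gamma$ we have $H_j\ge j\delta$ for $j\le k+1$, and $X_{S_{k+1}}\le(k+1)D/a$.

The terms of $\Sigma$ with $j\le k$ therefore have a bounded sum on $\Gamma$. The remaining terms are dominated by a copy of $\Sigma$ independent of $\Gamma$. Thus (4.6) and (4.8) give $L(z,\tau)\gtrsim w(x+k)\rho_0^k$.

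*Step 4: Lévy measures satisfying (L).* For a large constant $n_*$, take
$$n_j=n_*+k-j,\qquad\delta_j=n_j^{-4},\qquad D_j=\sqrt{n_j}.$$
Condition (L) implies $\int_{(0,u]}v\,\nu(dv)\lesssim\sqrt u$ for small $u$. Hence $\beta_j\lesssim n_j^{-2}$, and we can fix $n_*$ so that $\widehat{\mathbb P}(\Gamma)\ge\frac12$ for every $k$.

By (4.7) and Jensen's inequality, $\widehat{\mathbb E}e^{\theta\xi_{j+1}}\le C(\widehat{\mathbb E}e^{\theta\xi_j})^{\rho_1}$, so these moments are uniformly bounded. It follows that
$$\widehat{\mathbb E}X_{S_{k+1}}=\sum_{j=0}^k(\rho r\,\widehat{\mathbb E}\xi_j+\widehat{\mathbb E}\zeta_0)\lesssim k.$$
By Markov's inequality, there is a constant $M$ such that $\Gamma\cap\{\Sigma\le M,\ X_{S_{k+1}}\le Mk\}$ has probability at least $\frac14$. The expectation in (4.6) is therefore $\gtrsim w(x+k)$.

Finally, $\varepsilon_j\asymp n_j^{-8}$. In applying (4.9) to $b_j$, we may take $u$ to be a constant times a fixed negative power of $n_j$. Condition (L) then gives
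$$b_j/D_j\ge\exp(-C\sqrt{n_j}\log n_j)\gtrsim\rho^{k-j}.$$
The minimum in (4.6) is thus $\gtrsim\rho^k$. □

### 4.4. From values to indices

The index is a ratio whose denominator may be arbitrarily small. We need a loss bound proportional to that denominator.

**Lemma 4.2.** *Suppose $r=R$. There is a compact set $\mathcal K\subset\{d>0\}$ with the following property. Let $\mathcal T$ be a class of rules that contains the conditional remainder $\tau-\sigma$ whenever $\tau\in\mathcal T$ and $\sigma\le\tau$ is a stopping time. If $L\ge\ell$ on $\mathcal K\times\mathcal T$, then $-F(0,\tau)\gtrsim\ell$ for every nonzero $\tau\in\mathcal T$.*

*Proof.* Choose $0<x_1<x_2$ with $\nu([x_1,x_2])>0$, and set
$$u_0=\alpha(x_1)/2,\qquad \mathcal K=[0,u_0]\times[x_1,x_1+x_2].$$
Let $\sigma_1=\inf\{s:X_s\ge x_1\}$ and $\sigma=\sigma_1\wedge\tau\wedge u_0$. At most one jump of size in $[x_1,x_2]$ occurs by time $\sigma$, and if it does then $Z_\sigma\in\mathcal K$. Compensating the number of such jumps gives
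$$\mathbb P(Z_\sigma\in\mathcal K)\ge\nu([x_1,x_2])\,\mathbb E\sigma.$$
Moreover, since $\mathbb EX_\sigma=r\,\mathbb E\sigma$,
$$\mathbb E[\tau\wedge u_0]\le\mathbb E\sigma+u_0\mathbb P(X_\sigma\ge x_1)\le(1+ru_0/x_1)\,\mathbb E\sigma.$$
As $W(0)=0$, (3.6) gives $-J(0,\tau)\gtrsim\ell\|\tau\|$. Divide by $q_\tau(0)\asymp\|\tau\|$. □

*Proof of Theorem 2.1.* If $r<R$, then $d(0)>0$, and the result follows from (3.2) and Theorems 4.1 and 4.2.

Let $r=R$. The remainder of a $k$-stage rule is again a $k$-stage rule, with times $(T_j-\sigma)^+$. Theorem 4.2, Lemma 4.2 and (3.2) therefore give the lower bounds.

For the upper bound, put $\varepsilon=\min\{\varepsilon_*,k^{-3/2}\rho^k\}$. Let $\tau_k$ be the rule of Section 4.2 for the state $z=(-\varepsilon,0)$, where $d(z)=\varepsilon$. Theorem 4.1 and $W(z)\ge0$ give
$$J(z,\tau_k)\ge-C\varepsilon k^{-3/2}\rho^k.$$
Since $\tau_k\ge\varepsilon$, we get $F(z,\tau_k)\ge-Ck^{-3/2}\rho^k$. By (3.4), $F(0,\tau_k)\ge F(z,\tau_k)-C\varepsilon$. Now (3.2) yields $R-R_k\lesssim k^{-3/2}\rho^k$. □

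## 5. Exponential and Poisson rewards

Section 5.1 applies the results to the two models of Ding and Ryzhov (2016). Section 5.2 treats fixed schedules.

### 5.1. Explicit rates

In both models $\lambda\sim\mathrm{gamma}(a_0,b_0)$. The gamma-exponential model has Lévy measure $e^{-\lambda v}dv/v$, and we take $a_0>1$ so that the prior mean reward is finite. The gamma-Poisson model has Lévy measure $\lambda\delta_1$.

**Corollary 5.1.** *In either model, for every $c>0$, we have $R-R_k\asymp k^{-3/2}\rho^k$, where $\rho\in(0,1)$ solves*
$$\frac1\rho-1+\log\rho=c\quad\text{(gamma-exponential)},$$
$$\rho-1-\log\rho=\frac cR\quad\text{(gamma-Poisson)}.$$
*For $0<r<R$, the same holds for $G-G_k$, with $r$ in place of $R$ in the second equation. The least number of stages giving error at most $\varepsilon$ is*
$$\frac{\log(1/\varepsilon)-\frac32\log\log(1/\varepsilon)}{\log(1/\rho)}+O(1)\quad\text{as }\varepsilon\downarrow0.$$

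*Proof.* Up to finite factors, the integrals in Assumption 2.1 are, respectively,
$$\int_0^\infty(1+\lambda^{-1})\lambda^{a_0+t-1}e^{-(b_0+x)\lambda}d\lambda,\qquad\int_0^\infty(1+\lambda)\lambda^{a_0+x-1}e^{-(b_0+t)\lambda}d\lambda.$$
They are finite when $\varepsilon_*$ is small. Condition (L) holds, and every $r>0$ is regular. The index is finite by Lemma 3.1 and (3.2), neither of which uses $r\le R$.

In the first model, $\kappa(-\Phi)=-\log(1+r\Phi)$ and $\rho=1/(1+r\Phi)$. In the second, $\kappa(-\Phi)=r(e^{-\Phi}-1)$ and $\rho=e^{-\Phi}$. Substitute in (2.3) and apply Theorem 2.1. Inverting the two-sided bound gives the number of stages. □

For the gamma-exponential example of Ding and Ryzhov, $c=0.05$ and $\rho\approx0.741$. Asymptotically, each further decimal digit of accuracy requires about $7.7$ more looks, whatever the prior parameters.

Those authors apply the one-stage rule at a large value of the shape parameter. Our bounds show that this does not remove its relative error.

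**Corollary 5.2.** *In either model, fix $0<r\le R$ and a compact set $K\subset(0,\infty)$. The ratio $(G-G_1)/G$, evaluated at the posterior represented by $z$, is bounded away from zero over all states with $d(z)\in K$.*

*Proof.* The normalizing constant of the posterior cancels, so the ratio is $\inf_\tau L(z,\tau)/(W(z)-h(z))$, where $\tau$ ranges over one-stage rules. Apply Theorem 4.2 and part 2 of Lemma 3.3. □

### 5.2. Fixed schedules

A *scheduled rule with $k$ looks* is a stopping time with values in a deterministic set $\{0,t_1,\dots,t_k,\infty\}$. The schedule may be optimized for the given prior.

**Proposition 5.1.** *In the gamma-exponential model, restricting (2.2) to scheduled rules with $k$ looks lowers $R$ by at least a constant times $k^{-2}$. The same holds for $G$ when $0<r<R$.*

*Proof.* Conditional remainders of scheduled rules are scheduled. By (3.2) and Lemma 4.2, it suffices to prove $L(z,\tau)\gtrsim k^{-2}$ uniformly on a compact subset of $\{d>0\}$.

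On such a set there are constants $T,p>0$ with $\mathbb P(2\le\tau^*\le T)\ge p$. Indeed, with positive probability $X$ makes an early jump that keeps $d$ positive until time $2$, and then increases very little until a sufficiently large time $T$.

Let $u=\delta/k$, where $\delta\le\frac12$ is a small constant. If $\tau^*\ge2$ and $|\tau^*-t_i|\le u$, then $t_i-u\ge1$ and
$$\alpha(x+X_{t_i-u})-t\in[t_i-u,t_i+u].$$
This confines $X_{t_i-u}$ to an interval of length at most $2u/a$. Under $\mathbb P$, the gamma variable $X_s$ has density at most $1/r$ when $s\ge1$. Hence, for small $\delta$, the event
$$B=\{2\le\tau^*\le T,\ |\tau^*-t_i|>u\text{ for all }i\}$$
has probability at least $p/2$. Since $X_u/u\to0$ in probability, we may also assume $\mathbb P(X_u>u/(4A))\le p/8$.

Suppose first that $\mathbb P(B,\tau>\tau^*)\ge p/4$. This event is known at $\tau^*$, and on it the rule must continue for at least $u$ more time units. By (3.6) at $\tau\wedge\tau^*$ and part 3 of Lemma 3.3, $L(z,\tau)\gtrsim u^2$.

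Otherwise $\mathbb P(\tau+u<\tau^*\le T)\ge p/4$. If $d(Z_\tau)\le u/2$, survival for a further time $u$ requires an increment larger than $u/(2A)$, which has probability at most $p/8$. Thus, with probability at least $p/8$, we have $\tau<\tau^*\le T$ and $d(Z_\tau)>u/2$. On that event $x+X_\tau$ is bounded. By (3.6) at $\tau$ and part 1 of Lemma 3.3, again $L(z,\tau)\gtrsim u^2$. □

## 6. Conclusion

For exponential families of driftless subordinators and priors satisfying the conditions of Section 2.1, the best $k$-stage approximation of the Gittins index converges at the geometric rate determined by $\mathrm{KL}(R\,\|\,\rho R)=c$. Under (L), and in particular for exponential and Poisson rewards, its error has exact order $k^{-3/2}\rho^k$.

These results concern the continuous-time index of a single alternative, and the constants are not claimed to be uniform in the discount rate. The argument relies on increasing paths and does not cover Gaussian rewards. Without (L), we determine the geometric rate but leave the subexponential factor open.

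## Appendix. Proof of Lemma 3.2

Put $\Lambda(\eta)=\kappa(\eta)-r\eta$, which is strictly convex with $\Lambda(0)=\Lambda'(0)=0$. Then
$$F((t,rt+y),\tau)=\int(\mu(\eta)-r)e^{\eta y-t\Lambda(\eta)}p_\tau(\eta)\,\pi(d\eta).$$
Near zero, $u=\operatorname{sgn}(\eta)\sqrt{2\Lambda(\eta)}$ is an analytic coordinate. Fix a small $u_1>0$. Outside $\{|u|\le u_1\}$ we have $\Lambda\ge u_1^2/2$. By Assumption 2.1 and Lemma 3.1, that region contributes an exponentially small amount to the integral and its first derivatives, uniformly in $\tau$ and bounded $y$.

Let $f$ be the prior density near zero. The remaining integral is $\int_{-u_1}^{u_1}\varphi(u)e^{-tu^2/2}du$, where
$$\varphi(u)=(\mu(\eta)-r)e^{\eta y}p_\tau(\eta)f(\eta)\frac{d\eta}{du}.$$
By Lemma 3.1, $\varphi(u)/u$ has uniformly bounded derivatives up to order three. Hence, with $\gamma=f(0)/\sqrt{\kappa''(0)}>0$,
$$\varphi(u)=\varphi_1u+(\gamma y+\gamma_\tau)u^2+\varphi_3u^3+O(u^4),$$
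$$\partial_y\varphi(u)=\eta\varphi(u)=\gamma u^2+\tilde\varphi_3u^3+O(u^4).$$
All coefficients and remainders are uniformly bounded, and $\gamma_\tau$ does not depend on $y$.

Odd powers integrate to zero. The quadratic term contributes a multiple of $t^{-3/2}$, up to an exponentially small error, and the remainder contributes $O(t^{-5/2})$. This proves the first two estimates, with $A_0$ and $B_\tau$ equal to $\gamma$ and $\gamma_\tau$ times $\int_{\mathbb R}u^2e^{-u^2/2}du$.

Finally, up to an exponentially small error,
$$\partial_t\bar F=\frac{t^{1/2}}2\int_{-u_1}^{u_1}(3-tu^2)\varphi(u)e^{-tu^2/2}\,du.$$
Here the quadratic term cancels as well, because $\int_{\mathbb R}(3-tu^2)u^2e^{-tu^2/2}du=0$. The remainder contributes $O(t^{-2})$. □
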